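# Majorities of lexicographic orderings can need doubly exponentially many voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider committees that compare outcomes over $n$ binary attributes by majority vote. Every member has a lexicographic ordering, and the members agree on the better value of each attribute. We ask how many members are needed to produce a relation that some such committee can produce. In the worst case, the logarithm of this number is $2^n$ when importance is unconditional and $3^n$ when it is conditional, both up to polynomial factors in $n$. By comparison, $O(2^n/n)$ voters with arbitrary orderings always suffice. We also show that minimal sets of examples that no committee can explain may have exponential size, and that deciding whether a consistent committee exists is NP-complete for both classes.

## 1 Introduction

People who decide together often agree on what is good and disagree on what matters most. Everyone in a family looking for a flat may prefer quiet to noisy, large to small and central to remote. One of them looks at noise first. Another looks at location first, then at noise for central flats and at size for remote ones. If they vote on pairs of flats, the result need not be lexicographic, or even transitive. Suppose that we observe the results of such votes, but not the voters. How large a group might we need in order to explain them? Two lines of work lead to this question.

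The first is about learning lexicographic preferences. Schmitt & Martignon (2006) and Dombi *et al.* (2007) study models with a single importance order. Booth *et al.* (2009) allow importance to be conditional. Their classes FP-UI and FP-CI, which have fixed local preferences, describe the voters above, and in both a model consistent with given examples can be found greedily. Votes among lexicographic models are used for learning by Yaman *et al.* (2008) and Liu & Truszczynski (2019), and for group decisions by Lang *et al.* (2018).

The second starts with McGarvey (1953), who proved that every tournament on $N$ alternatives is the majority relation of some voters. The number of voters needed is $\Theta(N/\log N)$ in the worst case (Stearns, 1959; Erdős & Moser, 1964). Small electorates are studied by Bachmeier *et al.* (2019) and Chindelevitch & Harutyunyan (2026). The works closest to ours restrict the voters. Hollard & Le Breton (1996) prove a McGarvey theorem for separable preferences. Nehring & Pivato (2011) bound the number of voters for abstract sets of admissible judgements, where it can be very large if the set is built for that purpose. For lexicographic voters, a lower bound of $2^{\Omega(n\log n)}$ can be derived from Håstad's (1994) threshold functions with large weights. This is quasi-polynomial in the number $N=2^n$ of outcomes.

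We show that the true number is far larger. Ordinary lexicographic orderings need $2^{N^{1+o(1)}}$ voters in the worst case. With conditional importance the number is $2^{N^{\log 3+o(1)}}$, which exceeds the number of linear orders on the outcomes. (Logarithms are in base 2.)

Section 2 defines committees and shows how examples can impose linear inequalities on them. Section 3 bounds the size of committees. Section 4 treats inconsistent sets of examples and the complexity of model identification.

## 2 Lexicographic committees: the model

### 2.1 Trees and committees

Let $\mathcal A$ be a set of $n$ attributes with values 0 and 1, where everyone prefers 1. An *assignment* $u$ gives values to a subset $\operatorname{dom}u$ of $\mathcal A$. It is an *outcome* if $\operatorname{dom}u=\mathcal A$, and it is *null* if it uses only the value 0. We view assignments as sets of attribute–value pairs. Assignments are *compatible* if their union is an assignment, and we then write $uv$ for $u\cup v$.

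**Definition 1** (after Booth *et al.*, 2009). An *FP-CI tree* is a binary tree whose nodes are labelled with attributes, each attribute occurring exactly once on each branch. The two edges below a non-leaf node are labelled 0 and 1. The tree is *FP-UI* if all branches list the attributes in the same order. To compare distinct outcomes, we descend along their common values to the first attribute on which they differ. The tree prefers the outcome with value 1 there.

We identify a node with the assignment read on the path leading to it. To treat both classes at once, we put
$$b=2\ \text{ for FP-UI},\qquad b=3\ \text{ for FP-CI},\qquad d=nb^{n-1}.$$

**Definition 2.** A *committee* is a finite multiset of trees of the given class. An *example* is an ordered pair $(\alpha,\beta)$ of distinct outcomes. Its *margin* is the number of members preferring $\alpha$ minus the number preferring $\beta$. A committee is *consistent* with a set $\mathcal E$ of examples if all of them have positive margin, and $\mathcal E$ is *realizable* if such a committee exists. We write $K(n)$ for the least $k$ such that every realizable tournament on the outcomes has a consistent committee with at most $k$ members.

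*Example 1.* Take attributes $X,Y,Z$ and three members with importance orders $XYZ$, $YZX$ and $ZXY$. The examples $(100,010)$, $(010,001)$ and $(001,100)$ all have margin 1. They form a realizable set, although no single tree is consistent with them.

Every realizable set is contained in a realizable tournament. Indeed, a committee of odd size has no ties. A consistent committee of even size has margins at least 2 on the examples, so it stays consistent when one tree is added. Hence $K(n)$ members suffice for every realizable set.

### 2.2 Leaders

Let $u$ be an assignment that is not an outcome. The *leader* of a tree at $u$ is the first attribute outside $\operatorname{dom}u$ met when descending along $u$. This attribute decides every pair whose common part is exactly $u$.

Fix a committee of size $k$. Let $\nu(v,X)$ be the number of members having a node $v$ labelled $X$. Let $w_u(X)$ be the number whose leader at $u$ is $X$, and put $w_u(W)=\sum_{X\in W}w_u(X)$. An attribute $X\notin\operatorname{dom}u$ leads at $u$ exactly when it labels a node $v\subseteq u$, and a tree has at most one such node. Therefore
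$$w_u(X)=\sum_{v\subseteq u}\nu(v,X).\tag{1}$$
In particular, $w_u(X)$ cannot decrease when $u$ is extended without assigning $X$. For FP-UI, (1) is the classical identity of random utility theory (Block & Marschak, 1960; Falmagne, 1978).

For $W\subseteq\mathcal A\setminus\operatorname{dom}u$, let $\alpha$ extend $u$ by 1 on $W$ and 0 elsewhere, and let $\beta$ extend $u$ by the opposite values. We call $(\alpha,\beta)$ the example "$W$ *wins at* $u$" and $(\beta,\alpha)$ the example "$W$ *loses at* $u$". Their margins are $2w_u(W)-k$ and $k-2w_u(W)$.

### 2.3 Expressing inequalities with examples

Let $G\subseteq\mathcal A$. A *mass function* $\mu$ gives a nonnegative integer to each assignment with domain contained in $G$. We put
$$F(u)=\sum_{v\subseteq u}\mu(v).$$
On null assignments, $F$ is an unnormalized belief function in the sense of Shafer (1976).

**Definition 3.** A *test* of length $t\ge2$ is a tuple $\tau=(s_1,\dots,s_t;\,u_1,\dots,u_t)$ of assignments over $G$ in which $s_1,\dots,s_t$ are compatible. Under a mass function, its *value vector* is $(F(s_1),\dots,F(s_t);F(u_1),\dots,F(u_t))$, and
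$$\operatorname{gap}(\tau)=\sum_iF(s_i)-\sum_iF(u_i).$$

Fix $2t+3$ *control attributes* $A,B,C,Y_1,\dots,Y_t,Z_1,\dots,Z_t$ outside $G$, shared by all tests. With $s=s_1\cup\dots\cup s_t$, let $\mathcal E(\tau)$ consist of the following examples:

- $\{B,C,Y_i\}$ wins at $s_i$, for each $i$;
- $\{B,C,Z_i\}$ loses at $u_i$, for each $i$;
- $\{B,Z_1,\dots,Z_t\}$ wins at $\emptyset$;
- $\{B,Y_1,\dots,Y_t\}$ loses at $s$.

**Lemma 1.** *Let $\mathcal T$ be a nonempty set of tests of length $t$, and let $\mathcal E=\bigcup_{\tau\in\mathcal T}\mathcal E(\tau)$.*

*(a) If an FP-CI committee of size $k$ has margin at least $\delta>0$ on every example of $\mathcal E$, then some mass function with $F\le k$ gives every test a gap of at least $\delta$.*

*(b) If some mass function gives all tests the same value vector, with positive gap, then $\mathcal E$ is realizable in FP-CI. If moreover the tests contain only null assignments, then $\mathcal E$ is realizable in FP-UI.*

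*Proof.* (a) Put $\mu(v)=\nu(v,B)+\nu(v,C)$. By (1), $F(u)=w_u(\{B,C\})\le k$. Adding the winning examples of a test, and separately its losing examples, gives
$$\sum_i\big(F(s_i)+w_{s_i}(Y_i)+w_\emptyset(Z_i)\big)+w_\emptyset(B)\ \ge\ (t+1)\frac{k+\delta}2,$$
$$\sum_i\big(F(u_i)+w_{s}(Y_i)+w_{u_i}(Z_i)\big)+w_s(B)\ \le\ (t+1)\frac{k-\delta}2.$$
By (1), each $w$-term in the first line is at most the corresponding term in the second. Subtracting yields $\operatorname{gap}(\tau)\ge(t+1)\delta$.

(b) Let $(\xi_1,\dots,\xi_t;\zeta_1,\dots,\zeta_t)$ be the common value vector, and put
$$\sigma=\sum_i\xi_i,\qquad c=\sigma+1,\qquad h=tc-\sigma+\tfrac12,\qquad \eta=\tfrac1{3t}.$$
The gap is a positive integer, so $\sum_i\zeta_i\le\sigma-1$.

For each assignment $v$ over $G$, build a tree $T_v$ as follows. One path tests the attributes of $\operatorname{dom}v$ and follows their values in $v$. It ends at the node $v$, which is labelled $C$. Every child that leaves this path before $v$ is labelled $A$. The rest of the tree is arbitrary. At an assignment $u$ over $G$, the leader of $T_v$ is $C$ if $v\subseteq u$, and lies in $G\cup\{A\}$ otherwise.

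We describe the committee by nonnegative weights, which become multiplicities after multiplication by $6t$. Take:

- each $T_v$, with weight $\mu(v)$;
- a tree with root $C$, with weight $h-c$;
- for each $i$, a tree with root $Y_i$, with weight $c-\xi_i+\eta$;
- for each $i$, a tree with root $Z_i$, with weight $c-\zeta_i-\eta$.

Let $k_0$ be their total weight. Add a tree with root $B$ and weight $k_0$, and a tree with root $A$ and weight $2h$. Half of the total weight is now $k_0+h$.

At every $u$ over $G$ we have $w_u(C)=h-c+F(u)$, and each other control attribute has the weight of the tree that it heads. The four kinds of sets in $\mathcal E(\tau)$, in the order listed, therefore have weights
$$k_0+h+\eta,\qquad k_0+h-\eta,\qquad \text{at least }k_0+h+\tfrac16,\qquad k_0+h-\tfrac16.$$
So the committee is consistent with $\mathcal E$.

Finally, replace each member by the FP-UI tree whose importance order is that of its all-0 branch. This changes no leader at a null assignment, which proves the last claim. ∎

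## 3 Size of committees

### 3.1 The main result

**Proposition 1.** *For all sufficiently large $n$, $\log K(n)$ satisfies the following bounds.*

| | lower bound | upper bound |
|---|---|---|
| FP-UI | $2^{\,n-8\log n-20}$ | $n^2\,2^n$ |
| FP-CI | $3^{\,n-8\log n-20}$ | $n^2\,3^n$ |

The upper bounds come from a standard linear programming argument.

**Lemma 2.** *The margin functions of the trees of a class span a space of dimension at most $d$. Every nonempty realizable set $\mathcal E$ has a consistent committee with at most $r=\min(d,|\mathcal E|)$ distinct members, each of multiplicity at most $r^{r/2}$.*

*Proof.* By (1), a pair $(\alpha,\beta)$ with common part $u$ has margin
$$\sum_{X\notin\operatorname{dom}u}\big(\alpha(X)-\beta(X)\big)\sum_{v\subseteq u}\nu(v,X).\tag{2}$$
This is linear in the $n3^{n-1}$ numbers $\nu(v,X)$. In FP-UI, $\nu(v,X)$ depends only on $X$ and $\operatorname{dom}v$, which leaves $n2^{n-1}$ numbers.

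By Carathéodory's theorem for cones, the margin vector on $\mathcal E$ of a consistent committee is a nonnegative combination of the vectors $M_1,\dots,M_p\in\{\pm1\}^{\mathcal E}$ of some $p\le r$ trees. Thus the polyhedron
$$\Big\{\lambda\in\mathbb R^p:\ \lambda\ge0,\ \sum_j\lambda_jM_j(e)\ge1\text{ for all }e\in\mathcal E\Big\}$$
is nonempty. It contains no line, so it has a vertex. The vertex solves a nonsingular $p\times p$ system whose coefficients and right-hand sides lie in $\{0,\pm1\}$. Multiply it by the absolute value of the determinant, a positive integer. The resulting point is still in the polyhedron. By Cramer's rule and Hadamard's inequality, its coordinates are integers of size at most $p^{p/2}$. ∎

### 3.2 A long cycle of tests

For the lower bounds, we arrange tests so that each step doubles a number of voters. Using fresh attributes at every step would allow only $O(n)$ steps. We use assignments as addresses instead, and the next lemma keeps different steps from interfering. Its proof combines a reflected Gray code with the checksum of Graham & Sloane (1980).

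**Lemma 3.** *Let $m\ge2$, $2^\ell\ge m(m+1)$ and $L=2b^{m-1}$. There are distinct assignments $r_i$, indexed modulo $L$, over $m+4\ell$ attributes, such that $r_{i-1}$ and $r_i$ are compatible and*
$$r_j\subseteq r_{i-1}r_i\quad\Longrightarrow\quad j\in\{i-1,i\}.$$
*If $b=2$, all the $r_i$ are null.*

*Proof.* Write assignments as words over $\{0,*\}$ if $b=2$ and over $\{0,*,1\}$ if $b=3$, where $*$ means unassigned. Two words are *neighbours* if they differ in exactly one position and one of them has $*$ there.

All words of a given length can be listed so that consecutive words are neighbours. To increase the length by one, take the list prefixed with 0, then the reversed list prefixed with $*$, and then, if $b=3$, the list prefixed with 1. In passing from length $m-1$ to $m$, keep only the first two parts. This gives a cycle $g_0,\dots,g_{L-1}$ of distinct words in which consecutive words are neighbours.

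The *colour* of a word consists of the number of its assigned positions and the sum of these positions modulo $m$. Take two disjoint sets $H_0,H_1$ of $2\ell$ new attributes each. Since $\binom{2\ell}{\ell}\ge2^\ell\ge m(m+1)$, the colours can be encoded by distinct $\ell$-element subsets of $H_0$, and likewise of $H_1$. Let $r_i$ extend $g_i$ by assigning 0 to the code of its colour in $H_{i\bmod2}$. Parities are well defined because $L$ is even. The $r_i$ are distinct, and consecutive ones are compatible.

Suppose that $r_j\subseteq r_{i-1}r_i$, and let $i'\in\{i-1,i\}$ have the parity of $j$. Looking at $H_{j\bmod2}$ shows that $g_j$ and $g_{i'}$ have the same colour. Both are contained in the larger of $g_{i-1}$ and $g_i$. They omit the same number of its assigned positions, and that number is 0 or 1. If it is 1, the sum modulo $m$ identifies the omitted position. Hence $g_j=g_{i'}$ and $j=i'$. ∎

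We form $G$ by adding eight attributes $P_i^1,P_i^2,Q_i^1,Q_i^2$, which depend only on the parity of $i$. Let $p_i^j$ and $q_i^j$ assign 0 to $P_i^j$ and $Q_i^j$ respectively. For each $i$ and each $j\in\{1,2\}$, define
$$u_i^j=r_i\,p_i^j\,q_i^1q_i^2\;r_{i-1}\,p_{i-1}^1p_{i-1}^2,\qquad 
\tau_i^j=\big(r_ip_i^jq_i^1,\ r_ip_i^jq_i^2;\ \ r_i,\ u_i^j\big).$$
Put $\mathcal E_i=\mathcal E(\tau_i^1)\cup\mathcal E(\tau_i^2)$. With the seven control attributes, the construction uses $m+4\ell+15$ attributes.

**Lemma 4.** *For any mass function, the numbers $\Delta_i^j=F(r_ip_i^j)-F(r_i)$ are nonnegative and satisfy*
$$\Delta_i^j\ \ge\ \Delta_{i-1}^1+\Delta_{i-1}^2+\operatorname{gap}(\tau_i^j).$$

*Proof.* The number $\Delta_i^j$ is the total mass of the assignments $v$ with $p_i^j\subseteq v\subseteq r_ip_i^j$, so it is nonnegative. Consider three families of assignments contained in $u_i^j$:

1. those contained in $r_ip_i^jq_i^1$ or in $r_ip_i^jq_i^2$;
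2. those counted by $\Delta_{i-1}^1$;
3. those counted by $\Delta_{i-1}^2$.

Of the attributes $P_{i-1}^1$ and $P_{i-1}^2$, the first family assigns neither, the second only $P_{i-1}^1$, and the third only $P_{i-1}^2$. So the families are disjoint. Computing the mass of the first by inclusion–exclusion gives
$$F(u_i^j)\ \ge\ F(r_ip_i^jq_i^1)+F(r_ip_i^jq_i^2)-F(r_ip_i^j)+\Delta_{i-1}^1+\Delta_{i-1}^2,$$
which rearranges to the claim. ∎

**Lemma 5.** *For each $i_0$, the set $\bigcup_{i\ne i_0}\mathcal E_i$ is realizable in the class under consideration.*

*Proof.* Renumber the cycle so that $i_0=0$, and let $\theta=2^L$. For $0\le i<L$ and $j,j'\in\{1,2\}$, put
$$\mu(r_ip_i^j)=2^i-1,\qquad \mu(r_ip_i^jq_i^{j'})=\theta-(2^i-1).$$
All other masses are zero.

Let $1\le i<L$. By Lemma 3, a listed assignment contained in $u_i^j$ has index $i$ or $i-1$. So there are exactly five of them:
$$r_ip_i^j,\quad r_ip_i^jq_i^1,\quad r_ip_i^jq_i^2,\quad r_{i-1}p_{i-1}^1,\quad r_{i-1}p_{i-1}^2.$$
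Hence
$$F(u_i^j)=2\theta-(2^i-1)+2(2^{i-1}-1)=2\theta-1.$$
The other three assignments of $\tau_i^j$ are contained in $u_i^j$, and the same list gives $F(r_ip_i^jq_i^{j'})=\theta$ and $F(r_i)=0$. Every test with $i\neq0$ therefore has value vector $(\theta,\theta;0,2\theta-1)$, with gap 1. Lemma 1(b) applies. ∎

*Proof of Proposition 1.* Lemma 2 gives $K(n)\le d^{d/2+1}$. Since $\log d\le bn$, we get $\log K(n)\le d\log d\le n^2b^n$.

For the lower bound, take $\ell=\lceil2\log n\rceil$ and $m=n-4\ell-15$. These satisfy the hypotheses of Lemma 3 for large $n$. By Lemma 5, $\mathcal E_1\cup\dots\cup\mathcal E_{L-1}$ is realizable. Consider any consistent committee, of size $k$, and let $\delta\ge1$ be its least margin on this set.

Take the mass function of Lemma 1(a), and put $\Delta_i=\min(\Delta_i^1,\Delta_i^2)$. Lemma 4 gives $\Delta_0\ge0$ and $\Delta_i\ge2\Delta_{i-1}+\delta$ for $1\le i<L$. Since $L\ge4$,
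$$k\ \ge\ \Delta_{L-1}\ \ge\ (2^{L-1}-1)\,\delta\ \ge\ 2^{L/2}\,\delta.\tag{3}$$
As $K(n)$ members suffice for every realizable set, $\log K(n)\ge b^{m-1}\ge b^{\,n-8\log n-20}$. ∎

### 3.3 Close votes and incomplete trees

Inequality (3) also applies to committees much larger than the minimum. The directions of the votes alone can force one of them to be almost exactly tied.

**Corollary 1.** *In either class, for large $n$, there is a realizable set of examples such that every consistent committee, whatever its size $k$, has margin at most $k\cdot2^{-b^{\,n-8\log n-20}}$ on one of them.*

This bound, and hence the lower bound on size, still holds if members may be incomplete trees that abstain on pairs they do not decide. To see this, replace each member by two completions. At each missing child whose branch contains neither $A$ nor $B$, put $A$ in one completion and $B$ in the other. In all our examples $A$ and $B$ favour opposite outcomes, so an abstention becomes two opposite votes. Both $k$ and $\delta$ double, and (3) is unchanged.

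## 4 Model identifiability

### 4.1 Size of inconsistent sets

A learner that finds no consistent model may try to point to a few examples that are responsible. For committees, there may be no such small set.

**Proposition 2.** *For large $n$, the maximum size of a minimal unrealizable set of examples lies between $b^{\,n-8\log n-20}$ and $nb^{n-1}+1$.*

*Proof.* By Lemma 2, the cone generated by the margin functions has dimension at most $d$. Each example defines the convex subset of this cone on which its margin is positive. A set of examples is realizable exactly when these subsets have a common point, because strict inequalities survive rational approximation of the weights. Helly's theorem gives the upper bound.

For the lower bound, use the parameters above and the whole cycle $\mathcal E=\bigcup_i\mathcal E_i$. By Lemmas 1(a) and 4, a consistent committee would give $\Delta_i>\Delta_{i-1}$ for every $i$ modulo $L$. So $\mathcal E$ is unrealizable. By Lemma 5, any unrealizable subset contains, for each $i_0$, an example that belongs to $\mathcal E_{i_0}$ and to no other $\mathcal E_i$. It therefore has at least $L$ elements. ∎

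### 4.2 Complexity of model identification

For a single tree, consistency is decidable in polynomial time in both classes (Dombi *et al.*, 2007; Booth *et al.*, 2009). Lemma 1 links the problem for committees to linear inequalities on belief functions, whose satisfiability was studied by Fagin *et al.* (1990).

**Proposition 3.** *For both FP-UI and FP-CI, deciding whether a set of examples is realizable is NP-complete.*

*Proof.* By Lemma 2, a certificate needs at most $|\mathcal E|$ trees, with multiplicities of polynomial bit length. For FP-CI it lists only the nodes visited by the examples, at most $n|\mathcal E|$ per tree. So both problems are in NP.

For hardness, we reduce from the NP-complete problem of deciding whether a graph $(V,E)$ has a cut with at least $\kappa$ edges (Garey *et al.*, 1976). We may assume $E\ne\emptyset$ and $\kappa\ge1$. Let $G=V$, and identify each subset of $V$ with the null assignment on it. Define one test $\tau$ of length $2|E|+\kappa-1$:

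- its first list contains $V\setminus\{x\}$ and $V\setminus\{y\}$ for each edge $xy$, and $\kappa-1$ copies of $\emptyset$;
- its second list contains two copies of $V\setminus\{x,y\}$ for each edge $xy$, and $\kappa-1$ copies of $V$.

For $R\subseteq V$, an edge contributes 1 to the coefficient of $\mu(R)$ in the gap if exactly one of its ends is in $R$, and 0 otherwise. Masses on assignments that are not null contribute nothing. Thus
$$\operatorname{gap}(\tau)=\sum_{\emptyset\ne R\subseteq V}\mu(R)\,\big(\operatorname{cut}(R)-\kappa+1\big).$$
Some mass function has positive gap if and only if some cut has at least $\kappa$ edges. By Lemma 1, this holds if and only if $\mathcal E(\tau)$ is realizable, in either class. The reduction takes polynomial time. ∎

Although the smallest consistent committee can be doubly exponential, its existence can be decided in singly exponential time. We use the flow description of random orders given by Fiorini (2004), extended to trees.

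**Proposition 4.** *For both classes, realizability can be decided in time $2^{O(n)}$, that is, in time polynomial in the number of outcomes.*

*Proof.* For each nonempty assignment $v$ that is not an outcome, the counts of an FP-CI committee satisfy
$$\sum_{X\notin\operatorname{dom}v}\nu(v,X)=\sum_{Y\in\operatorname{dom}v}\nu(v_{-Y},Y),\tag{4}$$
where $v_{-Y}$ is $v$ with $Y$ unassigned. Both sides count the members having a node $v$.

Conversely, every nonnegative integer solution of (4) comes from a committee. Start with $\nu(\emptyset,X)$ roots labelled $X$, for each $X$, and proceed level by level. The right side of (4) is the number of copies of the node $v$ created by the previous level. Label $\nu(v,X)$ of these copies with $X$, for each $X$.

Rational solutions can be scaled to integers. Hence $\mathcal E$ is realizable exactly when some $\nu\ge0$ satisfies (4) and makes (2) at least 1 on each example. This is a linear program of size $2^{O(n)}$. For FP-UI, impose (4) on null assignments only, build the all-0 branches in the same way, and replace each $v$ in (2) by the null assignment with the same domain. ∎

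## 5 Conclusion and future work

We have determined the number of lexicographic voters with common local preferences needed to produce a majority relation: $\log\log K(n)$ is $n+O(\log n)$ for unconditional importance and $n\log3+O(\log n)$ for conditional importance. The same method shows that a proof of inconsistency can need exponentially many examples, and that identification is NP-complete.

Three questions remain open. The first is the exact polynomial factor in $\log K(n)$. The second is whether doubly exponential committees can still be necessary when the majority relation is transitive, which our construction does not ensure. The third is how many members suffice when a small fraction of the examples may be ordered wrongly.
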